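# Surrogate functions for optimal and efficient attacks on collective coin flipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collective coin flipping, $n$ parties broadcast messages in order to agree on a random bit. Ben-Or and Linial conjectured that no protocol withstands adaptive corruptions better than majority. For general protocols, the strongest earlier attack we know of corrupts $O(\sqrt n\log n)$ parties, fails with probability $(\log\log n)^{-\Omega(1)}$, and is not efficient. We treat the design of an attack as policy optimization. As in functional mirror ascent, we separate the distribution that an attack induces from the mechanism that implements it. We prove that in every protocol, $O(\sqrt{n\log(1/\epsilon)})$ corruptions force some outcome with probability $1-\epsilon$. This matches majority up to a constant factor and answers a question of Haitner and Karidi-Heller. Using a policy-gradient surrogate, we also obtain a polynomial-time attack on public-coin protocols with $O(\sqrt n)$ corruptions, for every fixed $\epsilon$. Neither corruption bound depends on the number of rounds or the length of the messages.

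## 1 INTRODUCTION

Collective coin flipping (Ben-Or and Linial, 1985) asks $n$ parties who share only a broadcast channel to produce a bit that a few corrupted parties cannot control. When the adversary picks its victims during the execution, the majority of $n$ fair bits withstands on the order of $\sqrt n$ corruptions. Ben-Or and Linial conjectured that no protocol does better. This was proved when each party sends one fair bit (Lichtenstein et al., 1989), and up to polylogarithmic factors when each party sends one message of any length (Kalai et al., 2018).

Haitner and Karidi-Heller (2020) treated general protocols, in which a party may speak many times. Their attack uses $O(\sqrt n\log n)$ corruptions, and its failure probability is bounded by a negative power of $\log\log n$. They asked whether $\tilde O(\sqrt n)$ corruptions can bring it down to $2^{-\mathrm{polylog}(n)}$, as they can for majority. Their attack is also inefficient. The polynomial-time attacks of Etesami et al. (2020, 2021) need a stronger adversary, who sees a message before deciding whether to replace it. To our knowledge, *neither the true failure probability nor the existence of a polynomial-time attack was known for general protocols in the original model*. We settle both, using ideas from the FMA-PG framework of Vaswani et al. (2022).

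**Functional representation of an attack**: Section 3 describes an attack by the likelihood ratios it induces on messages, without saying who is corrupted. One generic algorithm then turns any such description into an adversary.

**Theoretical guarantees**: Section 4 bounds the bias and the cost separately. The FMA-PG surrogate bounds the bias using only the unattacked protocol. A supermartingale bounds the number of corruptions.

**Optimal attack**: Section 5.1 proves that $p_0(t_0)\,p_1(t_1)\le 2e^{-t_0t_1/(20n)}$, where $p_b(t)$ is the least probability of failing to force $b$ with $t$ corruptions. Section 6 shows that the exponent is tight up to a constant, for unequal budgets as well as equal ones.

**Efficient attack**: Section 5.2 shows that a number of surrogate steps depending only on $\epsilon$ is enough. This gives the polynomial-time attack.

## 2 PROBLEM FORMULATION

An $n$-party protocol $\Pi$ is a finite tree of depth $T$. A state $s$ is the transcript so far. In a non-terminal state, party $i(s)$ broadcasts a message $a$ and the state becomes $sa$. An honest party draws $a$ from $\pi(\cdot|s)$. A complete transcript $\tau$, with states $s_0,\dots,s_T$ and messages $a_0,\dots,a_{T-1}$, has output $f(\tau)\in\{0,1\}$.

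Parties with private coins are covered by letting $\pi(\cdot|s)$ be the conditional law of the next message given $s$. Our adversaries only send messages in the support of $\pi(\cdot|s)$, so we discard all others.

Before each round, an *adaptive adversary* sees the transcript and may corrupt the speaker. It then chooses all remaining messages of that party. It must decide before seeing the honest message. We write $N$ for the number of corrupted parties and call the adversary *$t$-bounded* if $N\le t$ always. Let
$$p_b(t)=\min_{t\text{-bounded adversaries}}\Pr[f\ne b].$$
Any adversary can be made $t$-bounded by reverting to honest play when it is about to exceed the budget. Hence, for every adversary,
$$p_b(t)\le \Pr[f\neq b\ \text{ or }\ N>t].\tag{1}$$

A *black-box* adversary accesses $\Pi$ only through $i(\cdot)$, $f$ and a sampler for $\pi(\cdot|s)$. Its running time counts these calls and arithmetic operations. All three procedures are efficient for a polynomial-time public-coin protocol.

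Let $P$ be the honest law of $\tau$. The value, advantage and return are
$$V(s)=\mathbb E_P[f\mid s],\qquad A(s,a)=V(sa)-V(s),\qquad J=\mathbb E_P f.$$
For any function $X(s,a)$, put $\bar X(s)=\sum_a\pi(a|s)X(s,a)$, so that $\bar A=0$. A sum $\sum_h X$ is taken along the transcript. Logarithms are natural.

## 3 FUNCTIONAL MIRROR ASCENT FOR COIN FLIPPING

FMA-PG improves a policy in a functional representation, with guarantees that do not depend on how the policy is parameterized. For an attack, the part of the parameterization is played by the rule that decides whom to corrupt.

### 3.1 Functional Update

A *ratio* is a function $r(s,a)>0$ with $\bar r=1$. It defines a policy $r\pi$, with transcript law $P^r$, return $J(r)=\mathbb E_{P^r}f$ and likelihood ratio
$$L(\tau)=\frac{P^r(\tau)}{P(\tau)}=\prod_h r(s_h,a_h).$$
In this notation, the softmax surrogate of Vaswani et al. (2022) is
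$$\ell^\eta(r)=J+\mathbb E_P\sum_h\Big(A+\frac1\eta\Big)\log r .$$
For $\eta<1$ it is maximized by $r=1+\eta A$. Our attacks keep this linear form, with a modified score $X$ and a step-size that may depend on the state:
$$r(s,a)=1+\eta(s)\big(X(s,a)-\bar X(s)\big).\tag{2}$$

The modification is needed because the adversary's power is asymmetric. Doubling the probability of a rare message is cheap. Halving it requires the speaker to be corrupted with probability at least $1/2$.

### 3.2 Realizing a Ratio

A *drop bound* for $r$ is a function $d(s)>0$ with $r(s,a)\ge e^{-d(s)}$ for all $a$. Algorithm 1 maintains $x_i$, the probability that party $i$ is still honest given the transcript. It corrupts only when $x_i$ exceeds $e^{-d(s)}$, so one corruption can serve for many rounds.

> **Algorithm 1: Generic realization**
>
> **Input**: a ratio $r$ and a drop bound $d$. Set $x_1=\dots=x_n=1$.
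>
> In each round, with state $s$ and speaker $i=i(s)$:
> 1. Set $y=\min\{x_i,e^{-d(s)}\}$.
> 2. If $i$ is honest, corrupt it with probability $1-y/x_i$.
> 3. If $i$ is now corrupted, send $a$ with probability $\pi(a|s)\,\dfrac{r(s,a)-y}{1-y}$. Otherwise let $i$ send its own message $a$.
> 4. Set $x_i\leftarrow y/r(s,a)$.

## 4 THEORETICAL GUARANTEES

Both results of this section are proved in Appendix A. The first is the terminal-reward version of Proposition 3 of Vaswani et al. (2022), which builds on Ghosh et al. (2020).

**Proposition 1** (Guarantee on the bias). *For every ratio $r$ and every $0<\eta\le1$, we have $J(r)\ge\ell^\eta(r)$.*

The surrogate is an expectation under the unattacked law, and its step-size does not shrink with $n$ or $T$. It therefore certifies the effect of changing all rounds at once.

To bound the cost, let $D_i$ be the largest value of $d(s_h)$ over the rounds in which party $i$ speaks, or $0$ if there are none. Let $D=\sum_iD_i$.

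**Proposition 2** (Guarantee on the corruptions). *The transcript produced by Algorithm 1 has law exactly $P^r$. For every $0<\alpha<1/2$,*
$$\mathbb E\Big[(1+\alpha)^N\,L^{-1/2}\,e^{-\alpha D}\Big]\le e^{4\alpha^2n}.$$

Each party contributes one term to $D$, however often it speaks.

## 5 INSTANTIATING THE FRAMEWORK

We use the framework first with exactly computed values and then with sampled values. The proofs are in Appendix B.

### 5.1 Exact Values

Fix $\lambda>0$ and a budget $t_0$. On complete transcripts, let $U=1$ if $f=1$ and $U=e^{-\lambda t_0}$ if $f=0$. At other states, define recursively
$$U_{\rm av}(s)=\sum_a\pi(a|s)U(sa),\qquad U_{\min}(s)=\min_aU(sa),$$
$$U(s)=\min\{U_{\rm av}(s),\ e^\lambda U_{\min}(s)\}.\tag{3}$$
This is the optimal cost for an adversary who wants output $0$ and pays a factor $e^\lambda$ for each message it dictates. If $U(s_0)$ is small, that adversary succeeds.

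Otherwise we push towards $1$, using the fact that no message lowers $U$ by more than a factor $e^\lambda$. We apply (2) with
$$X(s,a)=U(sa),\qquad \eta(s)=\min\Big\{\frac1{U_{\rm av}(s)},\ \frac{1-e^{-\lambda}}{U_{\rm av}(s)-U_{\min}(s)}\Big\},\tag{4}$$
where division by zero gives $+\infty$.

**Theorem 1** (Optimal attack). *For every $n$-party protocol and all integers $1\le t_0,t_1\le n$,*
$$p_0(t_0)\,p_1(t_1)\le 2\exp\Big(-\frac{t_0t_1}{20n}\Big).$$
*In particular, for every $\epsilon\in(0,1)$, some outcome can be forced with probability at least $1-\epsilon$ using at most $\lceil\sqrt{40\,n\log(2/\epsilon)}\,\rceil$ corruptions.*

Thus $\sqrt n\log^c n$ corruptions give failure probability $2^{-\Omega(\log^{2c}n)}$.

**Comparison to Haitner and Karidi-Heller**: Several ingredients come from their work. They distinguish protocols with and without large downward jumps, tilt messages linearly, and track the posterior probability that a party is corrupted. Linear tilts also appear in the tampering attacks of Austrin et al. (2014). What we add is the recursion (3) and the exact realization of an arbitrary ratio with an exponential bound on its cost.

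**Connection to concentration of measure**: The product form of Theorem 1 resembles inequalities of Maurey (1991) and Talagrand (1995) for product measures. Here the messages may depend on each other arbitrarily, and the dimension is the number of parties.

### 5.2 Sampled Values

Recursion (3) searches the whole tree. An efficient adversary can instead estimate $V(s)$ by *rollouts*, that is, random completions of $s$. Attacking an already attacked protocol requires rollouts within rollouts, which multiplies the running time by a polynomial. The number of improvement steps must therefore be constant.

Fix $0<\epsilon\le1/2$ and set
$$\lambda=n^{-1/2},\qquad \kappa=\epsilon^2/16,\qquad \delta=\kappa^2 .$$
We measure the large downward jumps of a protocol by
$$B(s,a)=\max\{0,-A(s,a)-\lambda\},\qquad G(\Pi)=\mathbb E_P\sum_hB(B+\lambda).$$

The *descent step* implements (2) with $X=B$ and $\eta=1/4$. It produces a protocol $\Pi^\downarrow$ whose messages carry an extra flag, which does not affect the speakers or the output. A message of $\Pi^\downarrow$ is drawn as follows, where $s$ is the current transcript without these flags.

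1. Draw a proposal $a\sim\pi(\cdot|s)$.
2. Estimate $V(s)$ and $V(sa)$ from $M=\lceil(8T/\delta)^2\rceil$ rollouts of $\Pi$ each. Let $\hat B$ be the resulting estimate of $B(s,a)$.
3. If fewer than $\lfloor2\sqrt n\rfloor$ flags have been raised, then with probability $\hat B/4$ send the proposal and raise the flag. In all other cases, send a fresh draw from $\pi(\cdot|s)$ without raising the flag.

**Proposition 3** (Guarantee for the descent step). *We have*
$$J(\Pi^\downarrow)\le J(\Pi)-\frac{G(\Pi)}{16}+\frac\delta{32}.$$
*Every $t$-bounded adversary for $\Pi^\downarrow$ can be simulated by a $(t+2\sqrt n)$-bounded adversary for $\Pi$ with the same output law.*

Once descent stalls, we reverse direction. The *ascent step* runs Algorithm 1 on (2) with $X=A+B$ and $\eta(s)=1/(\kappa+V(s)+\bar B(s))$.

**Proposition 4** (Guarantee for the ascent step). *There is an $(8\sqrt n/\kappa)$-bounded black-box adversary, with running time $\mathrm{poly}(n,T,1/\epsilon)$, that forces output $1$ with probability at least $1-\epsilon$ whenever $J(\Pi)\ge\epsilon$ and $G(\Pi)\le\delta$.*

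**Theorem 2** (Efficient attack). *Given $n$, $T$ and $0<\epsilon\le 1/2$, there is an explicit list of $O(\epsilon^{-4})$ black-box adversaries. Each is $O(\sqrt n/\epsilon^4)$-bounded and runs in time $(nT/\epsilon)^{O(\epsilon^{-4})}$. For every $n$-party, $T$-round protocol, one of them forces some outcome with probability at least $1-\epsilon$.*

The success probability of each candidate can be estimated by simulation before the protocol starts. Hence computational assumptions cannot make a polynomial-time public-coin protocol withstand $\omega(\sqrt n)$ adaptive corruptions.

**Comparison to one-corruption steps**: Haitner and Karidi-Heller (2020) also remove downward jumps by composing attacks. Each of their steps uses one corruption, and the guaranteed progress is roughly $n^{-1/2}$, so the depth of the composition grows with $n$. The surrogate allows $2\sqrt n$ corruptions in one step and certifies progress that does not depend on $n$.

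## 6 EVALUATION ON THRESHOLD PROTOCOLS

We test the sharpness of Theorem 1 analytically. In the *threshold protocol* with parameter $\rho$, each party sends one Bernoulli$(\rho)$ bit, and the output is $1$ if at least $\rho n$ bits equal $1$. The following is proved in Appendix C.

**Proposition 5** (Tightness). *Let $t_1\le t_0\le n/8$ be positive integers with $t_0t_1\ge n$. For the threshold protocol with $\rho=t_1/(2t_0)$, both $p_0(t_0)$ and $p_1(t_1)$ are at least $\exp(-72\,t_0t_1/n)$.*

Complementing the output covers $t_0\le t_1$. Equal budgets give the majority protocol, so the order $\sqrt{n\log(1/\epsilon)}$ cannot be improved.

## 7 CONCLUSION

Describing an attack by its likelihood ratios reduces adaptive coin flipping to policy improvement and one realization bound. It shows that extra rounds and longer messages improve on the failure exponent of majority by at most a constant factor. The FMA-PG surrogate makes an $O(\sqrt n)$ attack efficient for every fixed error.

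We do not determine the best constant in the exponent, and Theorem 1 is uninformative when $t_0t_1\le n$. The efficient attack needs a sampler for the next message, and its dependence on $\epsilon$ is worse than that of Theorem 1. Whether time $\mathrm{poly}(n,T,1/\epsilon)$ is possible remains open.

## Organization of the Appendix

- A: Proofs for Section 4
- B: Proofs for Section 5
- C: Proof for Section 6

## A Proofs for Section 4

**Proof of Proposition 1.** Since $f\ge0$ and $L-1\ge\log L$,
$$J(r)-J=\mathbb E_P[f(L-1)]\ge\mathbb E_P[f\log L]=\mathbb E_P\sum_hV(s_{h+1})\log r(s_h,a_h).$$
The last equality conditions the $h$-th term on $s_{h+1}$. By Jensen's inequality, $\sum_a\pi(a|s)\log r(s,a)\le0$. As $1/\eta-V(s_h)\ge0$, adding $(1/\eta-V(s_h))\log r(s_h,a_h)$ to each term cannot increase the expectation. The resulting expression is $\ell^\eta(r)-J$. ∎

**Proof of Proposition 2.** The algorithm is well defined because $0<y<1$, $y\le r(s,a)$ and $\bar r=1$. Each $x_i$ lies in $(0,1]$ and is a function of the transcript.

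*Step 1: the joint law.* We claim that the probability of reaching $s$ with corrupted set $C$ is
$$P^r(s)\prod_{j\notin C}x_j\prod_{j\in C}(1-x_j).$$
This holds at the root. In a round with speaker $i$, line 2 replaces the factors $x_i$ and $1-x_i$ by $y$ and $1-y$. Sending $a$ then turns them into
$$y\pi=r\pi\cdot\frac yr\qquad\text{and}\qquad(r-y)\pi=r\pi\cdot\Big(1-\frac yr\Big),$$
where $\pi=\pi(a|s)$ and $r=r(s,a)$. This proves the claim by induction.

So $\tau\sim P^r$, and given $\tau$ the parties are corrupted independently with probabilities $1-x_i$. Using $1+\alpha(1-x)\le1+\alpha\log(1/x)\le x^{-\alpha}$, we get
$$\mathbb E[(1+\alpha)^N\mid\tau]\le\prod_ix_i^{-\alpha}.\tag{5}$$

*Step 2: a lower bound on $x_i$.* Let $Y_i$ be the product of $1/r(s_h,a_h)$ over the messages sent so far by party $i$. Let $Z_i$ be the running maximum of $Y_i$, including its initial value $1$. At the end, $\prod_iY_i=1/L$.

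When $i$ speaks, the quantity $Y_i/x_i$ becomes $Y_i/y=\max\{Y_i/x_i,\ e^{d(s)}Y_i\}$, written in terms of the values before the message. It starts at $1$, so at the end $Y_i/x_i\le e^{D_i}Z_i$. With $v_i=Y_i/Z_i\in(0,1]$, this reads
$$x_i^{-\alpha}\le e^{\alpha D_i}v_i^{-\alpha}.\tag{6}$$

*Step 3: a supermartingale.* We use a process of the type introduced by Azéma and Yor (1979):
$$\Psi_i=\frac{Y_i+Z_i}{2\sqrt{Z_i}}.$$
Suppose that $i$ speaks, and mark the new values with primes. Then
$$\Psi_i'\le\frac{Y_i'+Z_i}{2\sqrt{Z_i}}.$$
This is an equality if $Y_i'\le Z_i$. Otherwise $\Psi_i'=\sqrt{Y_i'}$, and it is the AM–GM inequality.

Under $P^r$, the conditional mean of $Y_i'$ is $\sum_a r\pi\,Y_i/r=Y_i$. So the conditional mean of $\Psi_i'$ is at most $\Psi_i$. Only the speaker's factor changes in a round. Hence $\prod_i\Psi_i$ is a supermartingale, and its final expectation is at most $1$.

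*Step 4: conclusion.* Let $\theta=1/2-\alpha$. Two applications of the weighted AM–GM inequality give, for $v>0$,
$$\frac{1+v}2\ \ge\ \frac{v^\theta}{(2\theta)^\theta(2-2\theta)^{1-\theta}}\ \ge\ \frac{v^\theta}{2\theta^2+2(1-\theta)^2}=\frac{v^\theta}{1+4\alpha^2}.$$
Therefore $\Psi_i=\sqrt{Z_i}\,(1+v_i)/2\ge e^{-4\alpha^2}\sqrt{Y_i}\,v_i^{-\alpha}$. Combining this with (5) and (6),
$$\mathbb E[(1+\alpha)^N\mid\tau]\;L^{-1/2}e^{-\alpha D}\le\prod_i\sqrt{Y_i}\,v_i^{-\alpha}\le e^{4\alpha^2n}\prod_i\Psi_i .$$
Taking expectations finishes the proof. ∎

## B Proofs for Section 5

**Proof of Theorem 1.** Replacing $f$ by $1-f$ if necessary, assume $t_0\le t_1$. Set $\lambda=t_1/(20n)$, define $U$ by (3), and write $U_0=U(s_0)\in(0,1]$.

*Forcing $0$.* At each state with $e^\lambda U_{\min}<U_{\rm av}$, corrupt the speaker and send a message attaining $U_{\min}$. At all other states, let the message follow $\pi$. Let $I_h$ count the messages dictated in the first $h$ rounds, so that $N\le I_T$.

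By (3), $e^{\lambda I_h}U(s_h)$ is a nonnegative martingale. Its final value is at least $1$ if $f=1$ or $I_T>t_0$. Markov's inequality and (1) give
$$p_0(t_0)\le U_0.\tag{7}$$

*Forcing $1$.* Let $r$ be given by (2) and (4). We claim that
$$e^{-\lambda}\le r(s,a)\le U(sa)/U(s).\tag{8}$$
If $U_{\rm av}\le e^\lambda U_{\min}$, the first term attains the minimum in both (3) and (4). Then $r=U(sa)/U(s)\ge e^{-\lambda}$. Otherwise the second term attains both minima, and
$$r=e^{-\lambda}+\eta(s)\big(U(sa)-U_{\min}\big),\qquad \frac{U(sa)}{U(s)}=e^{-\lambda}+\frac{U(sa)-U_{\min}}{U(s)}.$$
Now (8) follows from $0<\eta(s)\le1/U_{\rm av}\le1/U(s)$.

Run Algorithm 1 with $d\equiv\lambda$, so that $D\le\lambda n$. By (8), $L(\tau)\le U(\tau)/U_0\le1/U_0$. In particular,
$$P^r(f=0)\le e^{-\lambda t_0}/U_0.$$
Take $\alpha=t_1/(10n)\le0.1$, for which $\log(1+\alpha)\ge0.95\alpha$. Proposition 2 and Markov's inequality give
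$$\Pr[N>t_1]\le U_0^{-1/2}\exp\big(-0.95\alpha t_1+\alpha\lambda n+4\alpha^2n\big)=U_0^{-1/2}e^{-\lambda t_1}\le e^{-\lambda t_0}/U_0 .$$
By (1), $p_1(t_1)\le2e^{-\lambda t_0}/U_0$. Multiplying by (7) proves the inequality.

For the last statement, let $t=\lceil\sqrt{40n\log(2/\epsilon)}\,\rceil$. If $t\le n$, then $\min_bp_b(t)\le\sqrt2\,e^{-t^2/(40n)}\le\epsilon$. If $t>n$, the adversary corrupts everyone and dictates the transcript. ∎

**Proof of Proposition 3.** First consider an ideal step that uses the exact $B$ and has no cap on the flags. It sends $a$ with probability $\pi(a|s)(B/4+1-\bar B/4)$. Its ratio is thus $r=1+u$, where $u=(B-\bar B)/4$ and $|u|\le1/4$. Let $\Delta=J-J(r)$. Since $\bar A=0$ and $-AB=B(B+\lambda)$,
$$-\overline{Au}=\tfrac14\,\overline{B(B+\lambda)},\qquad \overline{u^2}\le\tfrac1{16}\,\overline{B^2},\qquad\bar u=0.\tag{9}$$

*Progress.* Apply Proposition 1 with $\eta=1$ to the output $1-f$, whose advantage is $-A$. Using $\log(1+u)\ge u-u^2$, the bounds $0\le1-A\le2$, and (9),
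$$\Delta\ \ge\ \mathbb E_P\sum_h(1-A)\log(1+u)\ \ge\ \mathbb E_P\sum_h(u-Au-2u^2)\ \ge\ G/8.$$

*The cap.* Let $I$ count the flags raised by the ideal step. Along every transcript, $\sum_hA=f-J$. Hence by (9),
$$\Delta=-\mathbb E_{P^r}\sum_hA=\frac14\,\mathbb E_{P^r}\sum_h\overline{B(B+\lambda)}\ \ge\ \frac\lambda4\,\mathbb E_{P^r}\sum_h\bar B=\lambda\,\mathbb E I.$$
So $\Pr[I>2\sqrt n]\le\Delta/2$. The capped and uncapped steps can be coupled to agree outside this event. The capped step therefore lowers $J$ by at least $\Delta/2\ge G/16$.

*Estimation.* Each value estimate has mean absolute error at most $1/(2\sqrt M)$, so $\mathbb E|\hat B-B|\le1/\sqrt M$. Couple the exact and estimated steps using the same proposals, fresh draws and uniform variables. They ever disagree with probability at most $T/(4\sqrt M)\le\delta/32$. This proves the bound on $J(\Pi^\downarrow)$.

*Simulation.* Given an adversary $\mathcal A$ for $\Pi^\downarrow$, keep a flagged transcript privately and proceed as follows.

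- If $\mathcal A$ has corrupted the speaker, corrupt it too and send the message of $\mathcal A$ without its flag.
- Otherwise draw the proposal and the flag as $\Pi^\downarrow$ does. If the flag is raised, corrupt the speaker and send the proposal.
- If the flag is not raised, let the speaker talk, or draw from $\pi$ on its behalf if it is already corrupted.

Every decision precedes the honest message. The flagged transcript has the same law as when $\mathcal A$ attacks $\Pi^\downarrow$. Since $\mathcal A$ sends only supported messages, at most $2\sqrt n$ flags are raised. So at most $t+2\sqrt n$ parties are corrupted. ∎

**Proof of Proposition 4.** Put
$$Q(s,a)=\kappa+V(sa),\qquad W=Q+B=\kappa+\max\{V(sa),\,V(s)-\lambda\}.$$
Then $\bar Q=\kappa+V(s)$ and $\bar W=\bar Q+\bar B$, and the ascent ratio is $r=W/\bar W\le2/\kappa$. Since $W\ge\kappa$ and $\bar W-W\le\lambda+\bar B$, we have $1/r\le1+d\le e^d$ for
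$$d(s)=\big(\lambda+\bar B(s)\big)/\kappa .$$
We use this drop bound, at first with exact values.

*Step 1: $P^r$ is close to a law concentrated on $f=1$.* Let $q=(f+\kappa)P/(J+\kappa)$. Then $q\le P/\epsilon$ and $q(f=0)\le\kappa/\epsilon$. Moreover,
$$q(s)=\frac{P(s)\bar Q(s)}{J+\kappa},\qquad q(a|s)=\pi(a|s)\frac{Q(s,a)}{\bar Q(s)}.$$
Applying $\log z\le z-1$ twice gives, at each state,
$$\bar Q\cdot\mathrm{KL}\big(q(\cdot|s)\,\|\,r\pi\big)=\overline{Q\log(Q/W)}+\bar Q\log(\bar W/\bar Q)\le\overline{(W-Q)^2/W}\le\overline{B^2}/\kappa .$$
By the chain rule, $\mathrm{KL}(q\|P^r)\le G/(\epsilon\kappa)\le\kappa/\epsilon$.

*Step 2: the bad event.* Let
$$E=\{f=0\}\cup\{L>1/\kappa\}\cup\Big\{\sum_h\bar B>\sqrt n\Big\}.$$
We have $\mathbb E_PL=1$ and $\mathbb E_P\sum_h\bar B\le G/\lambda\le\delta\sqrt n$. By Markov's inequality, $q(E)\le(\kappa+\kappa+\delta)/\epsilon\le3\kappa/\epsilon$. The standard bound $\sum_\tau(\sqrt q-\sqrt{P^r})^2\le\mathrm{KL}(q\|P^r)$ then gives
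$$P^r(E)\le2q(E)+2\,\mathrm{KL}(q\|P^r)\le8\kappa/\epsilon=\epsilon/2 .$$

*Step 3: corruptions.* Outside $E$, we have $D\le(\lambda n+\sum_h\bar B)/\kappa\le2\sqrt n/\kappa$. Apply Proposition 2 with $\alpha=1/(4\sqrt n)$, followed by Markov's inequality. Outside $E$ and a further event of probability at most $\epsilon/4$,
$$N\log(1+\alpha)\le\log\frac4\epsilon+\frac14+\frac12\log\frac1\kappa+\frac1{2\kappa}\le\frac1\kappa .$$
The last step uses $4/\epsilon=\kappa^{-1/2}$ and $1/\kappa\ge64$. As $\log(1+\alpha)\ge\alpha/2$, the exact adversary achieves both $f=1$ and $N\le8\sqrt n/\kappa$ with probability at least $1-3\epsilon/4$.

*Step 4: implementation.* Set
$$\zeta=\frac\epsilon{12},\qquad m=\Big\lceil\frac{4\log(T/\zeta)}{\kappa\lambda}\Big\rceil,\qquad\xi=\frac{\zeta\kappa}{8T^2(m+1)}.$$
Implement line 3 of Algorithm 1 by rejection sampling: draw $a\sim\pi(\cdot|s)$ and accept it with probability $\kappa(r-y)/2$. Since $y\le e^{-\lambda}$, a trial succeeds with probability $\kappa(1-y)/2\ge\kappa\lambda/4$. After $m$ failed trials, send the last draw. The probability that this cutoff is ever used is at most $\zeta$.

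Next, replace each required value $V(s)$, $V(sa)$ and $\bar B(s)$ by an estimate in $[0,1]$, and clip the acceptance probabilities to $[0,1]$. Values are estimated by rollouts, and $\bar B(s)$ by averaging estimates of $B$ over sampled messages. At most $T(m+3)$ quantities are needed. By Hoeffding's inequality, $\mathrm{poly}(n,T,1/\epsilon)$ samples make all of them accurate to within $\xi$, except with probability $\zeta$.

Couple the exact and estimated executions using the same message draws and uniform variables. Suppose that they have agreed so far and that the estimates are accurate. The quantities $W$ and $\bar W$, and their estimates, are at least $\kappa$. So the error in $\log r$ is at most $3\xi/\kappa$, and the error in $d$ is at most $\xi/\kappa$. By lines 1 and 4, the errors in $\log x_i$ and $\log y$ are at most $4T\xi/\kappa$.

For numbers in $(0,1]$, the absolute error is at most the error in the logarithm. Each corruption or acceptance probability is therefore off by at most $8T\xi/\kappa$. There are at most $T(m+1)$ such decisions, so these errors cause a disagreement with probability at most $\zeta$.

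The implementation thus adds at most $3\zeta=\epsilon/4$ to the failure probability. Enforcing the budget $8\sqrt n/\kappa$ as in (1) completes the proof. ∎

**Proof of Theorem 2.** Let $K=\lceil32/\delta\rceil=O(\epsilon^{-4})$, $\Pi_0=\Pi$ and $\Pi_{k+1}=\Pi_k^\downarrow$. For each $k<K$, take two adversaries for $\Pi_k$: the one that does nothing, and the one from Proposition 4. Turn each into an adversary for $\Pi$ by applying the simulation of Proposition 3 $k$ times. These $2K$ adversaries form the list. Each corrupts at most
$$2K\sqrt n+8\sqrt n/\kappa=O(\sqrt n/\epsilon^4)$$
parties.

If $G(\Pi_k)>\delta$, Proposition 3 gives $J(\Pi_{k+1})<J(\Pi_k)-\delta/32$. Since $J\in[0,1]$, some $k<K$ has $G(\Pi_k)\le\delta$. If $J(\Pi_k)<\epsilon$, the first adversary for this $k$ forces $0$ with probability at least $1-\epsilon$. Otherwise the second forces $1$ with probability at least $1-\epsilon$, by Proposition 4.

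Sampling a message of $\Pi_{k+1}$, or performing one round of the simulation, takes $O(MT)$ calls to $\Pi_k$. The total running time is therefore
$$\mathrm{poly}(n,T,1/\epsilon)\cdot O(MT)^K=(nT/\epsilon)^{O(\epsilon^{-4})}.\qquad∎$$

## C Proof for Section 6

We use the following reverse Chernoff bound (Klein and Young, 2015). Let $S\sim\mathrm{Bin}(k,\rho)$, with $\rho,\theta\in(0,1/2]$ and $\theta^2\rho k\ge3$. Then each of the events $S\le(1-\theta)\rho k$ and $S\ge(1+\theta)\rho k$ has probability at least $e^{-9\theta^2\rho k}$.

**Proof of Proposition 5.** Draw $n$ independent Bernoulli$(\rho)$ coins in advance, and let $S_k$ be the sum of the first $k$. Give the $j$-th coin to the $j$-th party that is honest when it speaks. This reproduces the execution, because each corruption decision precedes the message.

Set $\theta=4t_0/n\le1/2$. Then $\theta\rho n=2t_1$ and $\theta^2\rho n=8t_0t_1/n\ge8$. The bound above therefore applies both with $k=n$ and with $k=n-t_0\ge7n/8$.

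Against a $t_1$-bounded adversary, at most $S_n+t_1$ ones are sent. The output is $0$ whenever $S_n\le(1-\theta)\rho n=\rho n-2t_1$.

Against a $t_0$-bounded adversary, at least $S_{n-t_0}$ ones are sent. The output is $1$ whenever $S_{n-t_0}\ge(1+\theta)\rho(n-t_0)$, because this threshold is at least $\rho n$.

Each of the two events has probability at least $e^{-9\theta^2\rho n}=e^{-72t_0t_1/n}$. ∎
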